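# Boosting with the Minimax Error under General Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise that varies with the instance and the label degrades classification at every training size. Recent guarantees for robust minimax boosting (RMBoost) bound this degradation through the mean and variance of the flip probabilities. However, those bounds contain an uncontrolled norm factor and leave open the best error that can be guaranteed. This paper determines that error and presents boosting methods that attain it. If a bounded combination of base-rules has error $r$ and labels are flipped with average probability $\eta$, the optimal guarantee is the smaller of $1/2$ and
$$\tfrac12\Big(r+\eta+\sqrt{r^2+6r\eta+\eta^2}\Big).$$
For all $r,\eta>0$, this value is strictly below both the error $r+2\eta$ of empirical risk minimization and the error $2r+\eta$ implied by recent results for randomized classifiers. We obtain a second closed form in terms of the noise variance, and we characterize the optimal error under any finite set of convex moment constraints on the noise. The upper bounds hold for finite samples, and the lower bounds hold for every learning method.

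## 1 Introduction

Boosting builds accurate classifiers from simple base-rules, but wrong training labels can damage it severely [2]. Several losses tolerate labels flipped at a constant rate [3, 4]. Mazuelas and Álvarez [1] introduced RMBoost and proved finite-sample guarantees for flip probabilities that depend arbitrarily on the instance and the label. Their main robustness theorem compares the learned rule with an ideal rule trained without noise. It gives one bound in terms of the mean flip probability, and another that also uses the variance.

Both bounds multiply the noise level by the distance between two coefficient vectors, and neither comes with a lower bound. Removing that factor would not make them optimal. Blanc [6] showed that, when a rule in the class is perfect on clean data, randomized classifiers can reduce the classical error $2\eta$ to $\eta$. To our knowledge, the optimal error was not known in the setting of [1], where the reference rule also makes mistakes on clean data.

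This paper finds the optimal error in that setting. The contributions are the following.

- We replace both bounds of [1, Theorem 2] by finite-sample guarantees with explicit leading terms $\Phi$ and $\Psi$ that contain no norm factor.
- We prove that no method can improve on $\min\{\Phi,1/2\}$, and that $\Psi$ is optimal under an explicit condition. More generally, the proposed family of methods is minimax optimal under any finite set of convex moment constraints on the noise.
- We show that the rate of convergence to $\Phi$ has the optimal order.
- We give a learning algorithm that uses polynomially many calls to a base learner.

*Notations:* $\mathrm{clip}(s)=\max\{-1,\min\{s,1\}\}$, $(s)_+=\max\{s,0\}$, and $\mathrm{sign}(0)=1$. Logarithms are natural.

## 2 Preliminaries

This section fixes the setting and then describes the closest earlier results.

### 2.1 Problem formulation

An instance-label pair $(x,y)\in\mathcal X\times\{\pm1\}$ follows a distribution $\mathrm p^*$. The observed label $\tilde y$ equals $-y$ with probability $\rho=\rho_y(x)\in[0,1]$ and equals $y$ otherwise. We treat $\rho$ as a random variable and write $P_{\rm noise}=\mathbb E\rho$. A *problem* is a choice of $\mathrm p^*$ and of the flip probabilities. The learner receives $n$ independent copies $(x_i,\tilde y_i)$ of $(x,\tilde y)$.

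A randomized rule $\mathrm h$ is described by its mean prediction $f:\mathcal X\to[-1,1]$. Its error on clean labels is
$$R(\mathrm h)=\mathbb E\,\ell(f(x),y),\qquad \ell(f,y)=\frac{1-yf}{2}.$$

The set $\mathcal H$ of base-rules consists of functions with values in $[-1,1]$ and is closed under negation. It is either finite or binary-valued, with the usual measurability conventions. For a finitely supported vector $\boldsymbol\theta$, let $s_{\boldsymbol\theta}(x)=\sum_{\hbar\in\mathcal H}\theta_\hbar\,\hbar(x)$.

Following the normalization of [1], a vector $\boldsymbol\mu$ is *feasible* if $f_{\boldsymbol\mu}=2s_{\boldsymbol\mu}$ takes values in $[-1,1]$. The corresponding rule is denoted by $\mathrm h_{\boldsymbol\mu}$. In particular, the ideal noise-free RMBoost parameter $\boldsymbol\mu_{\rm o}$ of [1] is feasible.

For $\delta\in(0,1)$ and independent uniform signs $\sigma_i$, we set
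$$\mathcal R=\mathbb E\max_{\hbar\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\hbar(x_i),\qquad \varepsilon_n=\mathcal R+\sqrt{\frac{\log(3/\delta)}{n}}.$$

### 2.2 Related work

Theorem 2 of [1] states that an RMBoost solution $\hat{\boldsymbol\mu}$ satisfies
$$R(\mathrm h_{\hat{\boldsymbol\mu}})\le R(\mathrm h_{\boldsymbol\mu_{\rm o}})+\varepsilon_{\rm opt}+(\varepsilon_{\rm est}+2P_{\rm noise}+\lambda)\|\hat{\boldsymbol\mu}-\boldsymbol\mu_{\rm o}\|_1\tag{1}$$
and, if $P_{\rm noise}<1/2$,
$$R(\mathrm h_{\hat{\boldsymbol\mu}})\le R(\mathrm h_{\boldsymbol\mu_{\rm o}})+\frac{\varepsilon_{\rm opt}+(\varepsilon_{\rm est}+2\sqrt{\mathrm{Var}\,\rho}+\lambda)\|\hat{\boldsymbol\mu}-\boldsymbol\mu_{\rm o}\|_1}{1-2P_{\rm noise}}.\tag{2}$$
Here $\lambda$ is the regularization parameter, $\varepsilon_{\rm opt}$ is the optimization error, and $\varepsilon_{\rm est}=O(\varepsilon_n)$ with high probability.

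Suppose that a reference rule has error $r$ and that $P_{\rm noise}\le\eta$. The clean and noisy errors of any rule differ by at most $\eta$, so minimizing the noisy error guarantees $r+2\eta$ in the limit. The factor 2 is necessary for deterministic classifiers [5].

The benefit of randomization under adversarial noise was observed in [7]. Blanc [6] obtained the optimal error $\eta$ for $r=0$, and [8] gives efficient methods that also handle corrupted instances. The noisy labels disagree with a binary reference rule of error $r$ with probability at most $r+\eta$. Hence [6] and the triangle inequality give the guarantee $2r+\eta$.

Other optimality results address different questions. The work in [9] studies optimal decisions for a given corrupted distribution with unlimited data. The lower bounds in [10, 11] show that empirical risk minimization is optimal up to constant factors in their models of instance-dependent noise.

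Our approach builds on an idea used in [6], which reduces a robustness guarantee to a pointwise condition on a link function applied to a combination of rules. We introduce a condition that also accounts for the errors of the reference rule and for the distribution of the noise. We then solve it explicitly in two cases and show that it captures the minimax error.

## 3 Boosting with certified links

The proposed methods are specified by two functions. A measurable *link* $g:[-1,1]\to[-1,1]$ turns a score into a mean prediction. A *residual* $e(s,t)=\kappa(s)t-\psi(s)$ gives the signed weight of a sample with score $s$ and label $t$.

Let $a\ge0$ and let $\omega:[0,1]\to\mathbb R$ be continuous. The pair $(g,e)$ *certifies* $(a,\omega)$ if
$$\ell(g(s),y)\le a\,\ell(f,y)+\omega(\rho)+e\big(s,(1-2\rho)y\big)(f-s)\tag{3}$$
for all $s,f\in[-1,1]$, $y\in\{\pm1\}$, and $\rho\in[0,1]$. The pair is *$L$-regular* if both functions $e(\cdot,\pm1)$ are $L$-Lipschitz and bounded by $L$ in absolute value.

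Since $\mathbb E[\tilde y\mid x,y]=(1-2\rho)y$, the expectation of the last term in (3) depends only on the noisy distribution. It can therefore be controlled during training. The next result provides two families of certified pairs.

**Theorem 1.**

(i) For $\tau\in[0,1]$, let $a=2/(1+2\tau-\tau^2)$, $\beta=a\tau^2$, and $b=1+\beta$. Define on $[-1,1]$
$$w(u)=\begin{cases}\dfrac{b}{1-u}+\dfrac{\beta}{2u}&u<-\beta\\[2mm] \dfrac12&|u|\le\beta\\[2mm] \dfrac{\beta}{2u}&u>\beta.\end{cases}$$
The pair
$$g(s)=1-2(1-s)w(s),\qquad e(s,t)=\frac{1+t}{2}\,w(s)-\frac{1-t}{2}\,w(-s)$$
certifies $(a,\omega)$ with $\omega(\rho)=b\rho$. It satisfies $|e(s,\pm1)|\le1$, and it is $\tau^{-2}$-regular if $\tau>0$.

(ii) For $a\in(1,2]$ and $A>0$, the pair
$$g(s)=\mathrm{clip}(as),\qquad e(s,t)=\frac{at}{2A}-(a-1)s$$
is $(1+1/A)$-regular and certifies $(a,\omega)$ with
$$\omega(\rho)=\frac{a^2}{8(a-1)}\Big(1-\frac{1-2\rho}{A}\Big)^2.$$

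*Proof.* See Appendix B. ∎

For $\tau=1$, the first family gives $g(s)=s$ and $e(s,t)=t/2$. These correspond to the linear link and the average-margin objective of RMBoost. Smaller values of $\tau$ lower the noise coefficient $b$ from 2 to 1 and raise $a$ from 1 to 2.

Learning uses a penalty that keeps scores near $[-1,1]$. Given an $L$-regular pair and $\lambda\in(0,1]$, define for $s\in\mathbb R$
$$\bar s=\mathrm{clip}(s),\qquad \bar e(s,t)=\frac{e(\bar s,t)}{L}-\mathrm{clip}\Big(\frac{s-\bar s}{\lambda}\Big).$$
Write $\bar e_i=\bar e(s_{\boldsymbol\theta}(x_i),\tilde y_i)$. We call $\boldsymbol\theta$ *$\lambda$-stationary* if
$$\max_{\hbar\in\mathcal H}\frac1n\sum_{i=1}^n\bar e_i\,\hbar(x_i)\le2\lambda\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\bar e_i\,s_{\boldsymbol\theta}(x_i)\ge\frac\lambda2\|\boldsymbol\theta\|_1.\tag{4}$$
The learned rule $\hat{\mathrm h}$ has mean prediction $g(\mathrm{clip}(s_{\boldsymbol\theta}(x)))$, where $\boldsymbol\theta$ is any $\lambda$-stationary vector. Section 5 shows how to find one.

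## 4 Robustness guarantees and their optimality

The guarantees are expressed through
$$\Phi(r,\eta)=\frac{r+\eta+\sqrt{r^2+6r\eta+\eta^2}}{2},\qquad \Psi(r,\xi)=r+\xi+\sqrt{\xi^2+2r\xi}.$$
These functions satisfy
$$(\Phi+r)(\Phi+\eta)=2\Phi^2,\qquad(\Psi-r)^2=2\xi\Psi.\tag{5}$$
For a noise mean $P\in[0,1/2)$ and a variance bound $V>0$, we use
$$\xi=\frac{V}{(1-2P)^2+4V},\qquad A=\frac{(1-2P)^2+4V}{1-2P}.\tag{6}$$

**Theorem 2.** Let $(g,e)$ be $L$-regular and certify $(a,\omega)$, and let $12\varepsilon_n\le\lambda\le1$. For each feasible $\boldsymbol\mu$, with probability at least $1-\delta$,
$$R(\hat{\mathrm h})\le aR(\mathrm h_{\boldsymbol\mu})+\mathbb E\,\omega(\rho)+L\lambda(1+4\|\boldsymbol\mu\|_1).\tag{7}$$
In particular, suppose that $R(\mathrm h_{\boldsymbol\mu})\le r$.

(i) If $P_{\rm noise}\le\eta$ and $r>0$, the pair in Theorem 1(i) with $\tau=r/\Phi(r,\eta)$ gives
$$R(\hat{\mathrm h})\le\Phi(r,\eta)+\frac{\lambda}{\tau^2}(1+4\|\boldsymbol\mu\|_1).\tag{8}$$
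This remains true if an adversary inspects the sample and flips at most $\nu n$ further labels, provided that $P_{\rm noise}+\nu\le\eta$.

(ii) If $P_{\rm noise}=P$ and $\mathrm{Var}\,\rho\le V$, the pair in Theorem 1(ii) with $A$ from (6) and $a=1+\sqrt{\xi/(\xi+2r)}$ gives
$$R(\hat{\mathrm h})\le\Psi(r,\xi)+\frac{2\lambda}{1-2P}(1+4\|\boldsymbol\mu\|_1).\tag{9}$$

*Proof.* See Appendix C. ∎

With $\boldsymbol\mu=\boldsymbol\mu_{\rm o}$, bounds (8) and (9) are the counterparts of (1) and (2). The norm now multiplies only $\lambda$, which can be taken of order $\varepsilon_n$. Theorem 6 below removes the factor $\tau^{-2}$ and covers $r=0$.

The leading terms improve on (1) and (2) even if the norm factor in those bounds is replaced by one. The polynomial $t^2-(r+\eta)t-r\eta$ has largest root $\Phi$. It equals $2\eta^2$ at $t=r+2\eta$ and $2r^2$ at $t=2r+\eta$, so
$$\Phi(r,\eta)<\min\{r+2\eta,\;2r+\eta\}\qquad\text{for all }r,\eta>0.$$
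For the variance bound, (5) gives $\Psi-r\le\sqrt{2\Psi V}/(1-2P)$. Whenever $\Psi\le1/2$, this is at most half of the term $2\sqrt V/(1-2P)$ in (2). For $r=0$ we have $\Psi=2\xi$, which has order $V$ instead of $\sqrt V$.

Two further consequences of (7) need less prior knowledge. First, $\tau=\sqrt2-1$ gives $a=b=(1+\sqrt2)/2$. A single method therefore satisfies
$$R(\hat{\mathrm h})\le\frac{1+\sqrt2}{2}\big(R(\mathrm h_{\boldsymbol\mu})+P_{\rm noise}\big)+6\lambda(1+4\|\boldsymbol\mu\|_1).\tag{10}$$
Second, suppose that only a bound $P_{\rm noise}\le\eta<1/2$ is known, and take $\tau=(1-2\eta)/(1+2\eta)$. Let $\hat{\mathrm h}'$ follow $\hat{\mathrm h}$ with probability $1/a$ and toss a fair coin otherwise. Appendix C shows that
$$R(\hat{\mathrm h}')\le R(\mathrm h_{\boldsymbol\mu})+\frac{2\eta}{1+2\eta}+\frac{\lambda}{\tau^2}(1+4\|\boldsymbol\mu\|_1).\tag{11}$$

We next show that these guarantees are optimal, as part of a result for general information about the noise. Let $\omega_1,\dots,\omega_k$ be continuous convex functions on $[0,1]$ that are all nonpositive at some common point. A problem has *admissible* noise if $\mathbb E\,\omega_j(\rho)\le0$ for every $j$.

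A *cell* is a distribution of $(z,y)\in\{\pm1\}^2$, together with flip probabilities $\rho(z,y)$, such that $\tilde y$ is independent of $z$. The variable $z$ stands for the prediction of the reference rule. Associate with each cell the vector
$$\mathbf v=(v_0,\dots,v_{k+1})=\Big(\min_{t=\pm1}\mathbb P\{y=t\},\ \mathbb P\{z\ne y\},\ \mathbb E\,\omega_1(\rho),\dots,\mathbb E\,\omega_k(\rho)\Big).$$
Let $\mathcal C$ be the convex hull of these vectors. For $r\ge0$, define
$$M=\max\{v_0:\ \mathbf v\in\mathcal C,\ v_1\le r,\ v_2\le0,\dots,v_{k+1}\le0\}.\tag{12}$$

**Theorem 3.**

(i) For every $\varepsilon>0$, there is a pair $(g,e)$, $L$-regular for some finite $L$, that certifies some $(a,\omega)$ with
$$ar+\mathbb E\,\omega(\rho)\le M+\varepsilon$$
for all admissible noise. The pair does not depend on $\mathcal X$, $\mathcal H$, or $n$.

(ii) Let $\mathcal H$ be the decision stumps on $[0,1)$. For every $n$ and every learning method, there is a problem with admissible noise on which the method has expected error at least $M$. In this problem, some feasible $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_1\le3(k+3)/2$ has $R(\mathrm h_{\boldsymbol\mu})\le r$.

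(iii) Under the constraint $P_{\rm noise}\le\eta$, we have $M=\min\{\Phi(r,\eta),1/2\}$. Under the constraints $P_{\rm noise}=P$ and $\mathrm{Var}\,\rho\le V$, we have $M\le\Psi(r,\xi)$, with equality if
$$\Psi\le1/2\qquad\text{and}\qquad A(2-r/\Psi)\le1.\tag{13}$$

*Proof.* See Appendix D. ∎

Parts (i) and (ii), together with (7), identify $M$ as the smallest error that can be guaranteed as $n$ grows. Part (iii) shows that the leading terms of (8), (10), and (11) are optimal. For (10), take $r=\eta$ small. For (11), take $r$ such that $\Phi(r,\eta)=1/2$.

For fixed $r,P\in(0,1/2)$, condition (13) holds for all sufficiently small $V$. Thus (9) is optimal for nearly uniform noise. When (13) fails, the optimal value is still given by (12).

The following result concerns the convergence to $\Phi$.

**Theorem 4.** Suppose that $0<\Phi(r,\eta)<1/2$. There are constants $c,C>0$, depending only on $r$ and $\eta$, with the following property. For all integers $n\ge2$ and $C\log n\le D\le n$, there is a set $\mathcal H$ of $2^D$ binary base-rules such that every learning method has expected error at least
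$$\Phi(r,\eta)+c\sqrt{D/n}$$
on some problem in which $P_{\rm noise}\le\eta$ and one base-rule has error at most $r$.

*Proof.* See Appendix E. ∎

Such a set has $\mathcal R=O(\sqrt{D/n})$. Hence, for reference rules of bounded norm, the remainder in (8) has the optimal order.

## 5 Efficient sequential learning

### 5.1 Learning algorithm

Stationary vectors can be found by gradient boosting [12] with shrinking steps, in the spirit of [13].

**Algorithm 1.** Set $\boldsymbol\theta=\mathbf 0$ and $\alpha=\lambda^2/2$, and repeat the following steps.

1. Compute $\bar e_1,\dots,\bar e_n$.
2. Call the base learner with weights $|\bar e_i|$ and labels $\mathrm{sign}(\bar e_i)$, obtaining a maximizer $\hbar$ of $\sum_i\bar e_i\hbar(x_i)$.
3. If the first condition in (4) fails, increase $\theta_\hbar$ by $\alpha$.
4. Otherwise, if the second condition fails, multiply $\boldsymbol\theta$ by $1-\alpha/\|\boldsymbol\theta\|_1$.
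5. Otherwise, return $\boldsymbol\theta$.

### 5.2 Theoretical analysis

**Theorem 5.** For any $L$-regular pair and $\lambda\in(0,1]$, Algorithm 1 returns a $\lambda$-stationary vector after at most $16/\lambda^3$ updates.

*Proof.* See Appendix F. ∎

For the values of $\lambda$ in Theorem 2, the algorithm makes $O(n^{3/2})$ calls to the base learner.

The factor $\tau^{-2}$ in (8) is large when $r$ is much smaller than $\eta$. It can be removed at the price of more computation at prediction time. For this purpose we combine Theorem 1(i) with two existing tools: the random-playout forecaster of [14], and the forward and backward martingale argument of [15, 16].

**Theorem 6.** Let $\tau\in[0,1]$, let $a,b$ be as in Theorem 1(i), and suppose that $n\ge2$ and $\lambda\ge3\varepsilon_n$. There is a learning method whose randomized rule $\hat{\mathrm h}$ solves at most $2n^2$ linear programs per prediction and has the following guarantee. For each feasible $\boldsymbol\mu$, with probability at least $1-\delta$,
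$$R(\hat{\mathrm h})\le aR(\mathrm h_{\boldsymbol\mu})+bP_{\rm noise}+\lambda(6+4\|\boldsymbol\mu\|_1).$$
In particular, suppose that $R(\mathrm h_{\boldsymbol\mu})\le r$ and $P_{\rm noise}\le\eta$. The choice $\tau=r/\Phi(r,\eta)$, or any $\tau$ if $r=\eta=0$, gives
$$R(\hat{\mathrm h})\le\Phi(r,\eta)+\lambda(6+4\|\boldsymbol\mu\|_1).$$

*Proof.* See Appendix G. ∎

The linear programs are those of RMBoost on the sample, with the labels replaced by numbers in $[-1,1]$.

## 6 Numerical comparison

The table evaluates the leading terms of the guarantees. Its entries come from the formulas, and no experiments are involved.

| $r$ | $\eta$ | $r+2\eta$: (1) with unit norm factor | $2r+\eta$: from [6] | $\Phi(r,\eta)$: optimal |
|---|---|---|---|---|
| 0.05 | 0.10 | 0.250 | 0.200 | 0.178 |
| 0.10 | 0.10 | 0.300 | 0.300 | 0.241 |
| 0.20 | 0.10 | 0.400 | 0.500 | 0.356 |
| 0.15 | 0.15 | 0.450 | 0.450 | 0.362 |

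For $r=0.1$, $P=0.2$, and $\sqrt V=0.05$, bound (2) with unit norm factor has leading term $0.267$. Condition (13) holds in this case, and the optimal value is $\Psi\approx0.144$.

## 7 Conclusion

The smallest error that can be guaranteed under convex moment constraints on the label noise is the value of the finite-dimensional problem (12). Boosting with a suitable link and residual approaches this value. For the two descriptions of the noise used in [1], we obtain explicit methods and closed-form guarantees.

**Limitations:** The results concern randomized rules, as do (1) and (2). Optimality is in the worst case, so (1) and (2) can be smaller on a particular problem in which $\hat{\boldsymbol\mu}$ is close to $\boldsymbol\mu_{\rm o}$. The constant $L$ in Theorem 3(i) is not explicit.

Bounds (8) and (9) use $r$ and the noise parameters as inputs, whereas (10) does not. Some such input is necessary to attain $\Phi$. Consider an instance of mass $1/2$ whose observed label is $-1$ with probability $1/4$, and a second instance with a constant, uncorrupted label. If there is no noise, attaining $\Phi(1/8,0)=1/8$ requires predicting $+1$ at the first instance. If its clean label is always $-1$, that prediction has error $1/2>\Phi(0,3/8)$.

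# Appendices

## A Auxiliary results

We use the McDiarmid and Azuma–Hoeffding inequalities, together with the following standard results.

- **Uniform convergence** [17]. Consider a class of functions with values in an interval of length $B$ and with Rademacher complexity $\mathcal R'$. With probability at least $1-\delta'$, every expectation exceeds its sample average by at most $2\mathcal R'+B\sqrt{\log(1/\delta')/(2n)}$.
- **Contraction** [17]. Composing with $K$-Lipschitz maps, which may differ between sample points, multiplies the Rademacher complexity by at most $K$.
- **Minimax theorem** [18]. Suppose a function on a product of two convex sets is continuous and affine in each argument. If one of the sets is compact, the infimum over one argument and the supremum over the other can be interchanged.

**Lemma 7.** Suppose that $(g,e)$ certifies $(a,\omega)$ and that $e(\cdot,\pm1)$ is bounded. For any feasible $\boldsymbol\mu$ and measurable $s:\mathcal X\to[-1,1]$,
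$$\mathbb E\,\ell(g(s(x)),y)\le aR(\mathrm h_{\boldsymbol\mu})+\mathbb E\,\omega(\rho)+\mathbb E\big[e(s(x),\tilde y)(f_{\boldsymbol\mu}(x)-s(x))\big].\tag{14}$$
If the pair is $L$-regular, then for all $s\in\mathbb R$, $f\in[-1,1]$, and $t=\pm1$,
$$\frac{e(\bar s,t)}{L}(f-\bar s)\le\bar e(s,t)(f-s)+\frac\lambda4.\tag{15}$$

*Proof.* The residual is affine in its second argument, and $\mathbb E[\tilde y\mid x,y]=(1-2\rho)y$. Taking expectations in (3) therefore gives (14).

Inequality (15) is immediate for $|s|\le1$. For $s=1+d$ with $d>0$, we have $s-f\ge d$, so
$$\bar e(s,t)(f-s)-\frac{e(1,t)}{L}(f-1)=-\frac{e(1,t)}{L}\,d+\min\Big\{1,\frac d\lambda\Big\}(s-f)\ge-d\Big(1-\frac d\lambda\Big)_+\ge-\frac\lambda4.$$
The case $s<-1$ is symmetric. ∎

**Lemma 8.** If $\Phi=\Phi(r,\eta)>0$ and $\tau=r/\Phi$, the constants of Theorem 1(i) satisfy $ar+b\eta=\Phi$.

*Proof.* By (5), $\eta=\Phi(1-\tau)/(1+\tau)$. The definitions give $b=a(1+\tau)^2/2$. Hence
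$$ar+b\eta=a\Phi\Big(\tau+\frac{1-\tau^2}{2}\Big)=\Phi.\qquad∎$$

## B Proof of Theorem 1

**Part (i).** We have $1\le a\le2$ and $0\le\beta\le1$. Let $\pi(u)=(1-u)w(u)$. Considering separately $|u|\le\beta$ and $|u|>\beta$ gives
$$\pi(u)+\pi(-u)=1,\qquad\big(w(u)+w(-u)\big)(1+|u|)=\min\{1+|u|,\,b\}.\tag{16}$$
By the first identity, $g=1-2\pi$ is odd. Since $0\le\pi(u)\le1/2$ for $u\ge0$, it also follows that $g$ takes values in $[-1,1]$ and that $w\ge0$. Consequently $\ell(g(s),y)=\pi(ys)$.

Next, we show that $w\le a/2$. This is clear on $[-\beta,1]$. For $t>\beta$, the identity $a-2-\beta=-2a\tau$ gives
$$\frac a2-w(-t)=\frac{at^2+(a-2-\beta)t+\beta}{2t(1+t)}=\frac{a(t-\tau)^2}{2t(1+t)}\ge0.$$

Put $u=ys$. Since $e(s,y)=yw(u)$,
$$e(s,y)(f-s)=w(u)(yf-u)=\pi(u)-2w(u)\ell(f,y)\ge\ell(g(s),y)-a\,\ell(f,y).$$
The second identity in (16) gives
$$\big|\big(e(s,y)-e(s,-y)\big)(f-s)\big|\le b.\tag{17}$$
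Because $e(s,(1-2\rho)y)=(1-\rho)e(s,y)+\rho\,e(s,-y)$, the last two displays prove (3) with $\omega(\rho)=b\rho$.

Finally, $0\le w\le a/2\le1$. If $\tau>0$, then $w$ is continuous, and we bound its derivative on each piece.

- On $(-\beta,\beta)$, it is zero.
- On $(\beta,1)$, its absolute value is at most $1/(2\beta)$.
- On $(-1,-\beta)$, it is the difference of the positive terms $b/(1-u)^2\le1$ and $\beta/(2u^2)\le1/(2\beta)$.

Thus $w$ is Lipschitz with constant $1/\beta\le\tau^{-2}$.

**Part (ii).** Put $u=ys$, $v=yf$, and $q=1-(1-2\rho)/A$. The right-hand side of (3) equals
$$\frac{a(1-v)}2+\Big(\frac a2-(a-1)u\Big)(v-u)+\Big[\frac{a^2q^2}{8(a-1)}-\frac{aq}{2}(v-u)\Big].$$
Minimizing over $q\in\mathbb R$ shows that the bracket is at least $-(a-1)(v-u)^2/2$. Since $v^2\le1$, the whole expression is at least
$$\frac{a(1-u)}2-\frac{(a-1)(v^2-u^2)}2\ge\frac{1-au+(a-1)u^2}{2}=\frac{(1-u)(1-(a-1)u)}2.$$
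This quantity is nonnegative and is at least $(1-au)/2$. It is therefore at least $(1-\mathrm{clip}(au))/2=\ell(g(s),y)$. Regularity follows from $a\le2$. ∎

## C Proof of Theorem 2

Fix a feasible $\boldsymbol\mu$ and define
$$\Lambda_{\boldsymbol\theta}(x,t)=\frac1L\,e(\bar s_{\boldsymbol\theta}(x),t)\big(f_{\boldsymbol\mu}(x)-\bar s_{\boldsymbol\theta}(x)\big).$$
Let $\boldsymbol\theta$ be $\lambda$-stationary. Since $\mathcal H$ is closed under negation, the first condition in (4) gives $\frac1n\sum_i\bar e_if_{\boldsymbol\mu}(x_i)\le4\lambda\|\boldsymbol\mu\|_1$. The second condition and (15) then yield
$$\frac1n\sum_{i=1}^n\Lambda_{\boldsymbol\theta}(x_i,\tilde y_i)\le4\lambda\|\boldsymbol\mu\|_1-\frac\lambda2\|\boldsymbol\theta\|_1+\frac\lambda4.\tag{18}$$

The function $\Lambda_{\boldsymbol\theta}$ takes values in $[-2,2]$ and is 3-Lipschitz in $s_{\boldsymbol\theta}(x)$. For each integer $j\ge1$, the class $\{s_{\boldsymbol\theta}:\|\boldsymbol\theta\|_1\le j\}$ has Rademacher complexity $j\mathcal R$. Apply contraction and uniform convergence with failure probabilities $(\delta/3)^{j^2}$, whose sum is less than $\delta$. With probability at least $1-\delta$, for all $j$ and all $\|\boldsymbol\theta\|_1\le j$,
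$$\mathbb E\,\Lambda_{\boldsymbol\theta}-\frac1n\sum_{i=1}^n\Lambda_{\boldsymbol\theta}(x_i,\tilde y_i)\le6j\mathcal R+4j\sqrt{\frac{\log(3/\delta)}{2n}}\le6j\varepsilon_n\le\frac{j\lambda}{2}.\tag{19}$$
Take $j=\lfloor\|\boldsymbol\theta\|_1\rfloor+1$ and add (18) and (19). This gives $\mathbb E\Lambda_{\boldsymbol\theta}\le\lambda(1+4\|\boldsymbol\mu\|_1)$, and (7) follows from (14).

**Part (i).** Bound (8) follows from (7) and Lemma 8.

For the adversarial flips, the event (19) concerns the original sample and is uniform in $\boldsymbol\theta$. Inequality (18) holds for the altered sample. By (17), restoring the original labels increases its left-hand side by at most $b\nu/L$. The noise term in (7) becomes $b(P_{\rm noise}+\nu)\le b\eta$.

**Part (ii).** By (6),
$$\mathbb E\Big(1-\frac{1-2\rho}{A}\Big)^2\le1-\frac{2(1-2P)}{A}+\frac{(1-2P)^2+4V}{A^2}=1-\frac{1-2P}{A}=4\xi.$$
With $t=a-1=\sqrt{\xi/(\xi+2r)}\in(0,1]$, it follows that
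$$ar+\mathbb E\,\omega(\rho)\le r+\xi+t\Big(r+\frac\xi2\Big)+\frac{\xi}{2t}=\Psi(r,\xi).\tag{20}$$
Since $A\ge1-2P$, we may take $L=2/(1-2P)$. This proves (9).

**Bound (11).** Let $r_0=\tau/2=(1-2\eta)/(2+4\eta)$. Then $\Phi(r_0,\eta)=1/2$ by (5), so $ar_0+b\eta=1/2$ by Lemma 8. By (7), the leading term in the error of $\hat{\mathrm h}'$ is at most
$$\frac{aR(\mathrm h_{\boldsymbol\mu})+b\eta}{a}+\frac12\Big(1-\frac1a\Big)=R(\mathrm h_{\boldsymbol\mu})+\frac12-r_0=R(\mathrm h_{\boldsymbol\mu})+\frac{2\eta}{1+2\eta}.$$
The remainder is divided by $a\ge1$. ∎

## D Proof of Theorem 3

Two binary variables are independent exactly when they are uncorrelated. The condition defining a cell is therefore
$$\mathbb E\big[(1-2\rho)\,y\,(z-\mathbb Ez)\big]=0.\tag{21}$$
This condition is closed, so $\mathcal C$ is compact. We call a cell *trivial* if $z=y=1$ almost surely. A trivial cell whose flip probability satisfies all the constraints is feasible in (12). Hence the maximum in (12) is attained.

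**Part (i).** Apply the minimax theorem to the Lagrangian of (12). There are $a,t_1,\dots,t_k\ge0$ such that
$$\max_{\mathbf v\in\mathcal C}\Big\{v_0-a(v_1-r)-\sum_{j=1}^kt_jv_{j+1}\Big\}<M+\varepsilon.\tag{22}$$
Set $\omega=M+\varepsilon-ar+\sum_jt_j\omega_j$. This function is convex, and $ar+\mathbb E\,\omega(\rho)\le M+\varepsilon$ for admissible noise.

Fix $s\in[-1,1]$. For numbers $(g,\kappa,\psi)\in[-1,1]\times\mathbb R^2$, define on $\{\pm1\}^2\times[0,1]$
$$\Delta(z,y,\rho)=\ell(g,y)-a\,\ell(z,y)-\omega(\rho)-\big(\kappa(1-2\rho)y-\psi\big)(z-s).$$
Let $Q$ range over the weakly compact set of distributions of $(z,y,\rho)$. The minimax theorem gives
$$\inf_{g,\kappa,\psi}\ \max_{z,y,\rho}\Delta=\sup_Q\ \inf_{g,\kappa,\psi}\mathbb E_Q\Delta.$$
The infimum on the right is $-\infty$ unless $\mathbb E_Qz=s$ and $Q$ satisfies (21). In that case it equals
$$\min_{t=\pm1}Q\{y=t\}-a\,Q\{z\ne y\}-\mathbb E_Q\,\omega(\rho).$$
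Replacing $\rho$ by $\mathbb E_Q[\rho\mid z,y]$ produces a cell. By Jensen's inequality, it does not decrease the last expression. By (22), that expression is bounded above by a negative constant over all cells.

Hence, for each $s$, some triple $(g,\kappa,\psi)$ has $\max\Delta<0$. By continuity and compactness, the same triple works on a neighborhood of $s$. Cover $[-1,1]$ by finitely many such neighborhoods, and combine their triples using a subordinate piecewise linear partition of unity.

Since $\Delta$ is affine in the triple, this yields Lipschitz functions $g(s),\kappa(s),\psi(s)$ that satisfy (3) for $f=\pm1$. Inequality (3) is affine in $f$, so it holds for all $f\in[-1,1]$.

**Part (ii).** By Carathéodory's theorem, a maximizer of (12) is a mixture of at most $k+3$ cells. Denote their distributions by $Q_l$, their flip probabilities by $\rho_l$, and their weights by $m_l>0$.

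Let $x$ be uniform on $[0,1)$. Partition this set into half-open intervals $I_l$ of lengths $m_l$, and let $t(x)\in[0,1)$ be the relative position of $x$ in its interval. For $U\in[0,1)$ and $x\in I_l$, put
$$z_U(x)=\begin{cases}-1&\text{if }(t(x)+U)\bmod1<Q_l\{z=-1\}\\+1&\text{otherwise.}\end{cases}$$
In problem $U$, the clean label of $x\in I_l$ is drawn from $Q_l(y\mid z=z_U(x))$ and is flipped with probability $\rho_l(z_U(x),y)$.

For each fixed $U$, the distribution of $(z_U(x),y,\rho)$ given $x\in I_l$ is that of cell $l$. The noise is therefore admissible, and $z_U$ has error at most $r$.

The function $z_U$ is right-continuous and has at most $3k+8$ jumps. It is the sum of one signed stump per jump and a constant in $\{-1,0,1\}$. The constants $\pm1$ are also stumps on $[0,1)$. Thus $z_U=f_{\boldsymbol\mu}$ for some $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_1\le(3k+9)/2$.

In each cell $\tilde y$ is independent of $z$, so the distribution of $(x,\tilde y)$ does not depend on $U$. Now draw $U$ uniformly. The learned rule is independent of $U$. For each fixed $x\in I_l$, the variable $z_U(x)$ has distribution $Q_l(z)$, so the clean label has distribution $Q_l(y)$. The expected error, averaged over $U$, is therefore at least
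$$\sum_lm_l\min_{t=\pm1}Q_l\{y=t\}=M.$$
Some value of $U$ gives expected error at least $M$.

**Part (iii).** Average (3) over a cell with $f=z$ and $s=\mathbb Ez$. The last term vanishes by (21), so $v_0\le av_1+\mathbb E\,\omega(\rho)$. This inequality extends to mixtures. Lemma 8 and (20) then give $M\le\Phi$ and $M\le\Psi$, respectively. If $r=\eta=0$, any $\tau$ gives $M=0$. In all cases $M\le1/2$.

*Lower bound for $\Phi$.* Suppose that $0<\Phi\le1/2$. Put $u=r/\Phi$ and $v=\eta/\Phi$, so that $(1+u)(1+v)=2$. Let $z$ and $\tilde y$ be independent signs with means $u$ and $v$, and let
$$y=\min\{z,\tilde y\},\qquad\rho(z,y)=\mathbb P\{\tilde y\ne y\mid z,y\}.$$
This defines a cell with
$$\mathbb P\{y=1\}=\frac{(1+u)(1+v)}4=\frac12,\qquad\mathbb P\{z\ne y\}=\frac u2,\qquad\mathbb P\{\tilde y\ne y\}=\frac v2.\tag{23}$$
Give it weight $2\Phi$, and give the remaining weight to a trivial cell without noise. The mixture has $v_0=\Phi$, reference error $r$, and mean noise $\eta$. Thus $M\ge\Phi$.

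If $\Phi>1/2$, apply this construction to $(r,\eta)/(2\Phi)$. By homogeneity of $\Phi$, it gives $M\ge1/2$.

*Lower bound for $\Psi$.* The constraints correspond to the convex functions $\rho-P$, $P-\rho$, and $(\rho-P)^2-V$. Assume (13) and let $d=1-r/\Psi$. Take uniform signs $z,y$ with $\mathbb E\,zy=d$, and set
$$1-2\rho(z,y)=A(1-d\,zy).$$
These values lie in $[0,1]$ by (13). Condition (21) holds because $\mathbb E[zy(1-d\,zy)]=0$.

Give this cell weight $2\Psi$, and give the remaining weight to a trivial cell with $1-2\rho=A$. The mixture has $v_0=\Psi$ and reference error $\Psi(1-d)=r$. By (5) and (6), $2\Psi d^2=4\xi=1-(1-2P)/A$. Hence
$$\mathbb E(1-2\rho)=A(1-2\Psi d^2)=1-2P,\qquad\mathbb E(1-2\rho)^2=A^2(1-2\Psi d^2)=(1-2P)^2+4V.$$
The noise has mean $P$ and variance $V$, so $M\ge\Psi$. ∎

## E Proof of Theorem 4

Let $u=r/\Phi$ and $v=\eta/\Phi$. We first choose a distribution $Q_0$ of $(z,y,\tilde y)$ in which $y$ is uniform, $\mathbb P\{z\ne y\}=u/2$, $\mathbb P\{\tilde y\ne y\}=v/2$, and $z,\tilde y$ are independent and nonconstant.

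- If $r,\eta>0$, use the distribution in (23).
- If $r=0$, take $z=y$ uniform and $\tilde y$ independent and uniform.
- If $\eta=0$, take $\tilde y=y$ uniform and $z$ independent and uniform.

Let $Q_1$ be the distribution in which $z=y=\tilde y$ is uniform. For $0<\gamma\le1-2\Phi$, put
$$Q=(1-\gamma)Q_0+\gamma Q_1,\qquad m=\frac{2\Phi}{1-\gamma}\le1.$$
Under $Q$, the label $y$ is uniform and $|\mathrm{Cov}(z,\tilde y)|\le2\gamma$. The variances of $z$ and $\tilde y$ are at least their values under $Q_0$. Their squared correlation is therefore at most $C_1\gamma^2$, where $C_1$ depends only on $r$ and $\eta$.

Let $T=2^{D-1}$ and $\mathcal X=\{\pm1\}^T\cup\{\mathbf 0\}$. The base-rules are $\pm\,\mathrm{sign}(x^{(j)})$ for $j\le T$, where $x^{(j)}$ is the $j$-th coordinate of $x$. Problem $j$ is defined as follows.

- With probability $1-m$, we have $x=\mathbf 0$ and $y=\tilde y=1$.
- With probability $m$, we have $(x^{(j)},y,\tilde y)\sim Q$. The other coordinates are drawn independently from the marginal $Q(z)$.

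In this problem, the rule $\mathrm{sign}(x^{(j)})$ has error $m(1-\gamma)u/2=r$. Likewise $P_{\rm noise}=\eta$.

Let $\mathrm p_j$ be the distribution of $(x,\tilde y)$ in problem $j$. Let $\mathrm p_0$ be obtained from it by making $\tilde y$ independent of $x$ on the cube. This distribution does not depend on $j$. For two binary variables, the $\chi^2$-divergence of the joint distribution from the product of the marginals equals the squared correlation. Thus $\chi^2(\mathrm p_j\|\mathrm p_0)\le C_1\gamma^2$.

Write $\langle\cdot,\cdot\rangle$ for the inner product under the common distribution of $x$ on the cube. The functions $q_j(x)=\mathbb E_Q[y\mid z=x^{(j)}]$ are centered and depend on independent coordinates. They are therefore orthogonal, and each has norm at most one.

A rule with mean prediction $f$ has error at least $m(1-\langle f,q_j\rangle)/2$ in problem $j$. Bessel's inequality gives $\sum_j\langle f,q_j\rangle^2\le1$. For the learned function $\hat f$, a change of measure and the Cauchy–Schwarz inequality yield
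$$\frac1T\sum_j\mathbb E_{\mathrm p_j^n}\langle\hat f,q_j\rangle\le\Big(\frac1T\sum_j\mathbb E_{\mathrm p_0^n}\Big(\frac{d\mathrm p_j^n}{d\mathrm p_0^n}\Big)^2\Big)^{1/2}\Big(\frac1T\sum_j\mathbb E_{\mathrm p_0^n}\langle\hat f,q_j\rangle^2\Big)^{1/2}\le\sqrt{\frac{\exp(C_1n\gamma^2)}{T}}.$$

Choose $\gamma=c_1\sqrt{D/n}$, where $0<c_1\le1-2\Phi$ and $C_1c_1^2\le(\log2)/2$. The right-hand side is then at most $\sqrt2\,2^{-D/4}$. This is at most $\gamma/2$ whenever $D\ge C\log n$ with $C$ large enough.

The expected error averaged over $j$ is consequently at least
$$\Phi\,\frac{1-\gamma/2}{1-\gamma}\ge\Phi+\frac{\Phi\gamma}{2}.$$
The result follows with $c=c_1\Phi/2$. ∎

## F Proof of Theorem 5

Define
$$\phi(s,t)=-\int_0^s\bar e(u,t)\,du,\qquad J(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\phi(s_{\boldsymbol\theta}(x_i),\tilde y_i)+\lambda\|\boldsymbol\theta\|_1.$$
For $u\ge0$ we have $\bar e(u,t)\le1$, and for $u\ge1+\lambda$ we have $\bar e(u,t)\le0$. The symmetric statements hold for $u\le0$. Thus $\phi\ge-2$ and $J\ge-2$, while $J(\mathbf 0)=0$.

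The function $\bar e(\cdot,t)$ is $1/\lambda$-Lipschitz. Suppose that the score changes by $\alpha d$ for a function $d$ with $|d|\le1$. The average of $\phi$ then changes by at most
$$-\frac\alpha n\sum_i\bar e_i\,d(x_i)+\frac{\alpha^2}{2\lambda},\qquad\text{where }\frac{\alpha^2}{2\lambda}=\frac{\lambda\alpha}4.$$

Throughout the algorithm, $\boldsymbol\theta$ is nonnegative and $\|\boldsymbol\theta\|_1$ is an integer multiple of $\alpha$. The second condition in (4) holds at $\boldsymbol\theta=\mathbf 0$, so Step 4 is well defined.

- In Step 3, $d=\hbar$ and the norm increases by $\alpha$. The change in $J$ is at most $-2\lambda\alpha+\lambda\alpha/4+\lambda\alpha$.
- In Step 4, $d=-s_{\boldsymbol\theta}/\|\boldsymbol\theta\|_1$ and the norm decreases by $\alpha$. The change in $J$ is at most $\lambda\alpha/2+\lambda\alpha/4-\lambda\alpha$.

Each update decreases $J$ by at least $\lambda\alpha/4=\lambda^3/8$. There are therefore at most $16/\lambda^3$ updates. ∎

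## G Proof of Theorem 6

Let $(g,e)$ be the pair of Theorem 1(i).

**A forecaster for known instances.** For a sequence $x_1,\dots,x_m$ with $m\le n$, and for $\mathbf v\in[-1,1]^m$, define
$$\Gamma(\mathbf v)=\max_{\boldsymbol\theta}\Big\{\sum_{i=1}^mv_is_{\boldsymbol\theta}(x_i)-n\lambda\|\boldsymbol\theta\|_1:\ |s_{\boldsymbol\theta}(x_i)|\le1\text{ for all }i\le m\Big\}.$$
This function is convex and is 1-Lipschitz in each coordinate.

At step $t$, the forecaster has already computed $e_1,\dots,e_{t-1}$. It takes $\hat s_t\in[-1,1]$ to be the average of
$$\tfrac12\big[\Gamma(e_1,\dots,e_{t-1},1,\sigma_{t+1},\dots,\sigma_m)-\Gamma(e_1,\dots,e_{t-1},-1,\sigma_{t+1},\dots,\sigma_m)\big]$$
over $n$ independent draws of the signs. It then reads $\tilde y_t$ and sets $e_t=e(\hat s_t,\tilde y_t)\in[-1,1]$.

**The rule.** To classify $x$, draw $m$ uniformly from $\{\lfloor n/2\rfloor+1,\dots,n\}$. Arrange $x$ and the first $m-1$ training samples in uniformly random order. Run the forecaster until it produces the score $\hat s$ for $x$, and predict a label with mean $g(\hat s)$. This requires at most $2n^2$ evaluations of $\Gamma$.

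**Regret of the forecaster.** Let
$$W_t(v)=\mathbb E_\sigma\Gamma(e_1,\dots,e_{t-1},v,\sigma_{t+1},\dots,\sigma_m),\qquad s_t=\frac{W_t(1)-W_t(-1)}2.$$
Convexity gives $W_t(e_t)\le\frac12(W_t(1)+W_t(-1))+e_ts_t$. Telescoping over $t$ yields
$$\Gamma(e_1,\dots,e_m)\le\mathbb E_\sigma\Gamma(\boldsymbol\sigma)+\sum_te_ts_t.$$
The vector $\boldsymbol\theta=2\boldsymbol\mu$ satisfies the constraints defining $\Gamma$. In addition, $\hat s_t$ has conditional mean $s_t$ and conditional variance at most $1/n$. Taking expectations over the forecaster's randomness, we obtain
$$\mathbb E\sum_{t=1}^me_t\big(f_{\boldsymbol\mu}(x_t)-\hat s_t\big)\le2n\lambda\|\boldsymbol\mu\|_1+\mathbb E_\sigma\Gamma(\boldsymbol\sigma)+\frac m{\sqrt n}.\tag{24}$$

**Bounding $\mathbb E_\sigma\Gamma(\boldsymbol\sigma)$.** Let $G=\mathbb E_\sigma\max_\hbar\sum_{i\le n}\sigma_i\hbar(x_i)$, computed on the training instances. By McDiarmid's inequality, with probability at least $1-\delta/3$,
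$$G+\sqrt n\le n\mathcal R+\sqrt{2n\log(3/\delta)}+\sqrt n\le3n\varepsilon_n\le n\lambda.\tag{25}$$
Assume (25), and consider the first $m$ training instances in any order. For an integer $j\ge1$, let $U_j$ be the maximum of $\sum_{i\le m}\sigma_is_{\boldsymbol\theta}(x_i)$ subject to $\|\boldsymbol\theta\|_1\le j$ and $|s_{\boldsymbol\theta}(x_i)|\le1$ for $i\le m$.

Jensen's inequality gives $\mathbb E_\sigma U_j\le jG$. McDiarmid's inequality gives $\mathbb P_\sigma\{U_j-\mathbb E_\sigma U_j>t\sqrt n\}\le\exp(-t^2/2)$. By (25),
$$\Gamma(\boldsymbol\sigma)\le\sup_{j\ge1}\{U_j-n\lambda(j-1)\}\le n\lambda+\sum_{j\ge1}\big(U_j-\mathbb E_\sigma U_j-j\sqrt n\big)_+.$$
Integrating the tail bound gives
$$\mathbb E_\sigma\Gamma(\boldsymbol\sigma)\le n\lambda+\sqrt n\sum_{j\ge1}\int_j^\infty\exp(-t^2/2)\,dt\le n\lambda+\sqrt n.$$
For $m\ge n/2$, the right-hand side of (24) divided by $m$ is therefore at most
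$$4\lambda\|\boldsymbol\mu\|_1+2\lambda+\frac3{\sqrt n}\le\lambda(3+4\|\boldsymbol\mu\|_1)=:B.$$

**From the sample to the error probability.** Write $Z_i=(x_i,\tilde y_i)$. Apply the rule with index $m$ to the instance $x_m$, and let $\hat s$ be the resulting score. Define $\zeta_m\in[-2,2]$ as the expectation of
$$e(\hat s,\tilde y_m)\big(f_{\boldsymbol\mu}(x_m)-\hat s\big)$$
over the random order and the signs. It is a function of $Z_1,\dots,Z_m$ that is symmetric in $Z_1,\dots,Z_{m-1}$.

Let $\mathcal G_m$ be generated by the multiset $\{Z_1,\dots,Z_m\}$ and by $Z_{m+1},\dots,Z_n$. Then $\mathcal G_m\subset\mathcal G_{m-1}$, and $\zeta_m$ is $\mathcal G_{m-1}$-measurable.

Given $\mathcal G_m$, the sample $Z_m$ is a uniform element of the multiset. The forecaster produces the score of each sample before reading its label. Hence $\mathbb E[\zeta_m\mid\mathcal G_m]$ equals $1/m$ times the left-hand side of (24), averaged over all orders. On the event (25), it is at most $B$ for every index $m$ used by the rule.

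Let $\mathrm{avg}$ denote the average over these $\lceil n/2\rceil$ indices. Apply the Azuma–Hoeffding inequality once in forward time and once in backward time. Each of the following holds with probability at least $1-\delta/3$:
$$\mathrm{avg}\,\mathbb E[\zeta_m\mid Z_1,\dots,Z_{m-1}]\le\mathrm{avg}\,\zeta_m+4\varepsilon_n,\qquad\mathrm{avg}\,\zeta_m\le\mathrm{avg}\,\mathbb E[\zeta_m\mid\mathcal G_m]+4\varepsilon_n.$$

Finally, apply (14) for each value of the rule's internal randomness and average. With probability at least $1-\delta$,
$$R(\hat{\mathrm h})\le aR(\mathrm h_{\boldsymbol\mu})+bP_{\rm noise}+\mathrm{avg}\,\mathbb E[\zeta_m\mid Z_1,\dots,Z_{m-1}]\le aR(\mathrm h_{\boldsymbol\mu})+bP_{\rm noise}+B+8\varepsilon_n.$$
Since $8\varepsilon_n\le3\lambda$, the first claim follows. The second claim follows from Lemma 8. ∎
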